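# Sorting Before the Median: Root-$n$ Risk Estimation Through Median Trees of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The median of empirical quantiles (MoEQ) sorts each block of data and takes the median across blocks at every rank. We ask what the sorting gains when the target is a single number, such as the mean or CVaR. For one median, sorting multiplies the asymptotic variance of median-of-means by a factor between $\ln 2$ and $1$, and both endpoints are sharp. For nested medians, sorting changes the rate. A median tree of depth $d$ applied to block means loses a variance factor exponential in $d$. The same tree applied to sorted blocks loses only a bounded factor for every unimodal distribution with finite variance, provided the blocks are long enough. We find the limiting variance, characterize the distributions for which it is finite, and prove sub-Gaussian deviation estimates with the exact constant. The mechanism is the noise sensitivity of recursive majority.

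## 1 Introduction

Median-of-means is a basic tool for learning from heavy-tailed data. It splits the sample into blocks, averages each block, and reports the median of the averages. To handle many risk measures at once in bandit problems, Lee et al. [1] proposed MoEQ, which takes the median of the blocks' quantile functions and then evaluates each risk measure on the result.

The mean is one of these risk measures, so MoEQ defines a mean estimator of its own. For the sorted blocks $(0,1,8)$, $(2,3,4)$ and $(1,5,9)$, median-of-means returns $3$. MoEQ forms $(1,3,8)$ and returns $4$. Which order of operations is more accurate?

The question matters more when blocks are merged in stages, as in a stream or a hierarchy of machines. Suppose that a node receives three numbers and its output must lie between any two of them, because the third may be faulty. The median is the only such rule. Repeating it gives the *remedian* [2], which is known to lose efficiency at every level. We show that sorting stops these losses from accumulating. The results are as follows.

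- **One median.** If $\sigma^2$ is the asymptotic variance of the empirical risk, that of MoEQ lies between $\frac{\pi}{2}(\ln2)\sigma^2\approx1.089\,\sigma^2$ and the median-of-means value $\frac\pi2\sigma^2$ (Theorem 4.1).
- **Any depth.** For unimodal distributions, a finite-sample error bound holds whose leading term is independent of the depth and arity of the tree (Theorem 5.2).
- **Exact limit.** A deep tree has mean squared error of order $1/n$ exactly when an explicit energy is finite, and it is then asymptotically normal (Theorem 5.3). For Pareto tails of index near $2$, the deep ternary tree is more efficient than ordinary median-of-means (Corollary 5.4).
- **High confidence.** In both settings, deviations are sub-Gaussian with the constant given by the limiting variance (Theorem 6.1).

## 2 Related Work

**Median-of-means.** Minsker [3, 4] showed that median-of-means has asymptotic variance $\frac\pi2\sigma^2$ and the matching deviation constant. The optimal constant is attained by Catoni's estimator [5], the Lee–Valiant estimator [6] and medians over overlapping blocks [4]. Tu et al. [7] recover most of the efficiency through a correction at a central machine that averages over several quantile levels. These methods do not pass the data through nested medians.

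**Remedians.** Rousseeuw and Bassett [2] showed that a remedian of fixed arity converges more slowly than $n^{-1/2}$ and has a non-Gaussian limit. For large arity, each further level multiplies the variance by $\pi/2$; see Labo [8] and the references there. We know of no earlier root-$n$ result for median trees of unbounded depth.

**Medians of functions.** MoEQ is a one-dimensional Wasserstein median in the sense of Carlier et al. [9]. The arcsine covariance of a pointwise median of Gaussian processes appears in Swanson [10], and our formula for one median is an integral of that kernel. The noise sensitivity of recursive majority, and its analysis by iterating a stability polynomial, are known from [11, 12]; see also [13].

| Reference | Sorted blocks | Depth | $n\times$ squared error |
|---|---|---|---|
| [3, 4] | no | $1$ | $\frac\pi2\sigma^2$ |
| [2, 8], Proposition 5.1 | no | $d\to\infty$ | at least of order $(4/3)^d\sigma^2$ |
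| [1] | yes | $1$ | constant not identified |
| Theorem 4.1 | yes | $1$ | exact, in $[\frac\pi2\ln2,\frac\pi2]\,\sigma^2$ |
| Theorems 5.2, 5.3 | yes | $d\to\infty$ | exact, finite for unimodal laws |

Table 1: Estimators that merge disjoint blocks by medians.

## 3 Preliminaries

### 3.1 Median Trees

Let $b=2m+1\ge3$, $d\ge1$ and $k=b^d$. The map $T=T_d:\mathbb R^k\to\mathbb R$ places its arguments at the leaves of a $b$-ary tree of depth $d$, gives each node the median of its children, and returns the root. It is monotone, odd and $1$-Lipschitz for the maximum norm. It also commutes with monotone maps of the line.

**Definition 3.1 (Tree MoEQ).** Split $n=kN$ independent samples from $F$ into $k$ blocks of size $N$. Let $X_{(i),j}$ be the $i$th smallest value in block $j$. The estimator $\hat F$ puts mass $1/N$ at each point $T(X_{(i),1},\dots,X_{(i),k})$.

The case $d=1$ is the MoEQ of [1]. If $\hat F_j$ is the empirical CDF of block $j$, then
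$$\hat F(x)=T(\hat F_1(x),\dots,\hat F_k(x)).\tag{1}$$
Indeed, each side is at least $i/N$ exactly when $T((\mathbb I[X_{(i),j}\le x])_j)=1$.

Three constants describe one level of the tree:
$$I=b\binom{2m}{m}4^{-m},\qquad \lambda=\frac{I^2}{b},\qquad \gamma=\frac{\ln(1/\lambda)}{\ln I}.$$
By Wallis' product, $\lambda$ decreases from $3/4$ to $2/\pi$ as $b$ grows. For $b=3$, we have $I=3/2$ and $\gamma\approx0.71$.

### 3.2 Risk Measures

Write $Q=F^{-1}$ and $v(u)=u(1-u)$. We estimate $\rho=\rho(F)=\int_0^1\phi(u)Q(u)\,du$ by $\hat\rho=\rho(\hat F)$. This form includes the mean, CVaR and the step spectra used in [1].

Let $w$ be the image of the measure $\phi(u)\sqrt{v(u)}\,dQ(u)$ under $t(u)=\frac12\ln\frac u{1-u}$. For $K:[0,1]\to[0,\infty]$, define the energy
$$\mathcal E(K)=\mathcal E(K;w)=\iint K(e^{-|t-t'|})\,w(dt)\,w(dt').$$
The choice $K(r)=r$ gives
$$\sigma^2=\iint\phi(u)\phi(u')(u\wedge u'-uu')\,dQ(u)\,dQ(u').$$
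This is the asymptotic variance of the empirical risk. For the mean it equals $\operatorname{Var}X$.

**Assumption 3.2 (used throughout).** We have $\operatorname{Var}X<\infty$ and $\sigma^2>0$. The spectrum $\phi:[0,1]\to[0,\kappa]$ is right-continuous and piecewise Lipschitz with finitely many jumps in $(0,1)$. The function $Q$ is Lipschitz near each jump.

We call $F$ *unimodal* if it has a density that is nondecreasing and then nonincreasing. The condition on $Q$ then holds automatically.

### 3.3 Block Size

The effect of finite blocks is measured by
$$\beta_N=\frac1N\int\ln\big(1+Nv(F(x))\big)\,dx.$$
All limits are taken as $k,N\to\infty$ with
$$\sqrt n\,\beta_N\ln k\to0.\tag{2}$$
If $\mathbb E|X|^p<\infty$ with $p\ge2$, then $v(F(x))=o(|x|^{-p})$, and hence $\beta_N=o(N^{1/p-1})$. Thus (2) holds for $p>2$ when $k\ln^2k=O(N^{1-2/p})$. It holds for $p=2$ when $k$ grows slowly enough.

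## 4 Exact Efficiency of MoEQ

**Theorem 4.1.** *Let $d=1$, assume (2), and put $V_{\rm flat}=\mathcal E(\arcsin)$. Then $\sqrt n(\hat\rho-\rho)\Rightarrow\mathcal N(0,V_{\rm flat})$ and $n\,\mathbb E(\hat\rho-\rho)^2\to V_{\rm flat}$. Moreover,*
$$\frac\pi2\ln2\le\frac{V_{\rm flat}}{\sigma^2}\le\frac\pi2.\tag{3}$$
*For the mean, two-point distributions attain the upper bound. Whenever $\phi(1-)>0$, Pareto distributions approach the lower bound as their tail index decreases to $2$.*

All theorems are proved in Appendix D, using the tools of Appendices A–C.

**Remark 4.2 (Comparison with median-of-means).** Under (2), sorting never increases the asymptotic variance. Near the boundary of finite variance, it raises the efficiency from about $64\%$ to about $92\%$.

## 5 Median Trees of Any Depth

### 5.1 A Depth-Free Bound

We first record the remedian's loss in the form needed for comparison.

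**Proposition 5.1 (Unsorted blocks).** *Let $\rho$ be the mean, let $\mathbb E|X|^3<\infty$, and let $\bar X_j$ be the block means. For every $x>0$,*
$$\mathbb P\Big(|T(\bar X_1,\dots,\bar X_k)-\rho|\le x\sigma\sqrt{\lambda^{-d}/n}\Big)\le x+C_F\sqrt{\lambda^dk/N}.$$

*Proof.* The CDF of the root is an $I^d$-Lipschitz function of the CDF of a leaf (Appendix A). The radius equals $x\sigma I^{-d}/\sqrt N$. By Berry–Esseen, a leaf falls within this radius of $\rho$ with probability at most $xI^{-d}+C_F/\sqrt N$. ∎

For $b=3$, the loss is $\lambda^{-d}\approx k^{0.26}$. Sorting removes it.

**Theorem 5.2 (Sorted blocks).** *If $F$ is unimodal, then for all $b$, $d$ and $N$,*
$$\big(\mathbb E(\hat\rho-\rho)^2\big)^{1/2}\le4\pi\kappa\sqrt{\frac{\operatorname{Var}X}{n}}+C\kappa\beta_N\ln k+\frac{C_{F,\phi}}N.$$
*Here $C$ is absolute, and $C_{F,\phi}=0$ for the mean. Under (2), the last two terms are $o(n^{-1/2})$.*

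### 5.2 The Limiting Variance

Take $b$ independent pairs of fair bits, each pair with correlation $a$. Let $S(a)$ be the correlation of the two majorities. For example, $S(a)=(3a+a^3)/4$ when $b=3$. Define
$$\Psi(a)=\lim_{d\to\infty}\lambda^{-d}S^{\circ d}(a),\qquad K_b(r)=\frac\pi2\,\Psi\Big(\frac2\pi\arcsin r\Big).$$
The limit is increasing, and it is finite for $a<1$ (Lemma B.1).

**Theorem 5.3.** *Fix $b$, let $d\to\infty$, and assume (2). Then*
$$n\,\mathbb E(\hat\rho-\rho)^2\to V_b:=\mathcal E(K_b)\in(0,\infty].$$
*The limit is finite if and only if*
$$\iint_{|t-t'|\le1}|t-t'|^{-\gamma/2}\,w(dt)\,w(dt')<\infty.\tag{4}$$
*In that case $\sqrt n(\hat\rho-\rho)\Rightarrow\mathcal N(0,V_b)$. Every unimodal $F$ satisfies (4).*

*Proof sketch.* Compared with averaging, a level of medians multiplies the variance at each rank by about $1/\lambda$. It also multiplies small correlations between distinct ranks by about $\lambda$. The two factors cancel away from the diagonal. The remaining singularity on the diagonal has order $|t-t'|^{-\gamma/2}$ with $\gamma\le1$, so it is integrable.

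Some condition on $F$ is necessary. For the mean, a gap in the support gives $w$ an atom, and (4) fails.

**Corollary 5.4.** *Suppose $\phi(1-)>0$. For Pareto distributions with tail index above $2$ and sufficiently close to $2$, we have $V_3<\frac\pi2\sigma^2$.*

**Remark 5.5 (Comparison with Wasserstein bounds).** The analysis in [1] bounds $|\hat\rho-\rho|$ by $\kappa W_1(\hat F,F)$. That route cannot give Theorem 5.3, because under (2) we have $\sqrt n\,\mathbb EW_1(\hat F,F)\ge c_F\lambda^{-d/2}-o(1)\to\infty$ (Appendix D). The root-$n$ rate comes from cancellation between ranks.

## 6 Deviations with Exact Constants

**Theorem 6.1.** *For each $b$ there is $c_b>0$ with the following property. Let $\ell=\ln(1/\delta)\to\infty$ and $\sqrt n\,\beta_N(\sqrt\ell+\ln k)\to0$. Consider either of two settings:*

- *$d=1$, $\ell=o(k)$, $\int\sqrt{F(1-F)}\,dx<\infty$, and $V=V_{\rm flat}$;*
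- *$b$ is fixed, $\ell\le k^{c_b}$, $F$ is unimodal, and $V=V_b$.*

*Then, for every fixed $x>0$,*
$$\mathbb P\left(|\hat\rho-\rho|>x\sqrt{\frac{2V\ln(1/\delta)}n}\right)=\delta^{\,x^2+o(1)}.$$

If $\mathbb E|X|^p<\infty$ for some $p>2$, the integral condition holds. Taking $k$ to be a small power of $n$ then covers every confidence level $\delta=n^{-A}$ with $A>0$ fixed.

**Remark 6.2 (Limitations).** The results require finite variance and uncontaminated data. Condition (2) can allow fewer blocks than median-of-means tolerates. A tree can be broken by corrupting $(m+1)^d$ suitably placed blocks, whether or not they are sorted. The exponent $c_b$ is not optimized.

## 7 Conclusion

Sorting improves one median by a variance factor of up to $1/\ln2$, and it restores the root-$n$ rate of a deep median tree. Two questions remain open: the largest confidence range in which a deep tree is sub-Gaussian, and the corresponding comparison under infinite variance.

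## A Reduction to a Gaussian Model

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\Phi$ for the standard normal CDF. Let $h(p)=\mathbb P(\mathrm{Bin}(b,p)>m)$, so that
$$h'(p)=I\,(4v(p))^m\le I.$$
If the leaves are i.i.d., the CDF at height $l$ is $h^{\circ l}$ applied to the CDF of a leaf. Put $p_l(y)=h^{\circ l}(\Phi(y))$ and $k_*=(m+1)^d\ge\max(2,\sqrt k)$.

**Lemma A.1.**

(a) *For i.i.d. $Y_j\ge0$ and $1\le q\le k_*$, we have $\|T(Y)\|_q\le4\,\mathbb EY_1$.*

(b) *We have $\min\{p_l(y),1-p_l(y)\}\le\frac12\exp(-\sqrt{2/\pi}\,I^l|y|)$.*

*Proof.* (a) A union bound gives $4h(p)\le(4p)^{m+1}$, so $h^{\circ d}(p)\le\min(1,4p)^{k_*}$. Now use $\|T(Y)\|_q\le\int_0^\infty\mathbb P(T(Y)>y)^{1/q}dy$.

(b) The ratio
$$\frac{h(p)}{ph'(p)}=\int_0^1x^m\Big(\frac{1-xp}{1-p}\Big)^mdx$$
increases in $p$ and equals $1/I$ at $p=1/2$. Hence $2h(p)\le(2p)^I$ for $p\le1/2$. Log-concavity of $\Phi$ gives $2\Phi(-|y|)\le e^{-\sqrt{2/\pi}|y|}$. Iterate and use symmetry. ∎

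Let $Z(t)\in\mathbb R^k$ have independent stationary Ornstein–Uhlenbeck coordinates with covariance $e^{-|t-t'|}$. Define
$$L(w)=\int T(Z(t))\,w(dt),$$
and let $w_N$ be the restriction of $w$ to $t([1/N,1-1/N])$.

**Proposition A.2.** *The sample can be coupled with $Z$ so that $\sqrt n(\hat\rho-\rho)=-\sqrt k\,L(w_N)+\sqrt n\,R$, where*
$$\|R\|_q\le C\kappa(q+\ln k)\beta_N+C_{F,\phi}/N\qquad(2\le q\le k_*).$$

*Proof.* **Linearization.** Put $\Gamma(u)=\int_0^u\phi$ and $\Delta=\hat F-F$. Then $\hat\rho-\rho=-\int(\Gamma(\hat F)-\Gamma(F))\,dx$, and
$$|\Gamma(\hat F)-\Gamma(F)-\phi(F)\Delta|\le C_\phi\Delta^2+\kappa\sum_\alpha(|\Delta|-|F-\alpha|)_+,$$
where $\alpha$ runs over the jumps of $\phi$. For the mean, the left side vanishes.

Choose $\eta$ so that $Q$ is Lipschitz within distance $2\eta$ of each jump. Where $|F-\alpha|>\eta$, the term for $\alpha$ is at most $\Delta^2/\eta$. Its integral over the remaining set is at most $C_{F,\phi}\sup\Delta^2$.

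By (1), $\Delta(x)^2\le T(((\hat F_j-F)(x)^2)_j)$, and the same holds with suprema over $x$. Lemma A.1(a) and the DKW inequality give $\|\Delta(x)^2\|_q\le4v(F(x))/N$ and $\|\sup\Delta^2\|_q\le C/N$. Since $\int v(F)\,dx<\infty$, the linearization error has norm at most $C_{F,\phi}/N$.

**Coupling.** Write $\hat F_j=U_j\circ F$, where $U_j$ is a uniform empirical CDF. Mason and van Zwet [14, Theorem 1] construct a Brownian bridge $B_j$ such that, for $1\le D\le N$ and $x\ge0$,
$$\mathbb P\Big(\sup_{u\le D/N}|N(U_j(u)-u)-\sqrt NB_j(u)|>C\ln D+x\Big)\le Ce^{-cx}.$$
The same bound holds on $u\ge1-D/N$, and the constants are absolute. Couple the blocks independently and set $Z_j(t(u))=B_j(u)/\sqrt{v(u)}$.

Let $u=F(x)$. If $\min(u,1-u)\ge1/N$, a union bound over blocks and the Lipschitz property of $T$ give
$$\Big\|\Delta(x)-\sqrt{v(u)/N}\;T(Z(t(u)))\Big\|_q\le C(q+\ln k)\frac{\ln(1+Nv(u))}N.\tag{5}$$
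Otherwise, Lemma A.1(a) gives
$$\|\Delta(x)\|_q\le4\,\mathbb E|U_1(u)-u|\le8v(u)\le C\ln(1+Nv(u))/N.$$
Integrate these bounds against $\phi(F(x))\,dx$, whose image under $F$ on $(0,1)$ is $\phi\,dQ$. ∎

Since $N\beta_N\ge\beta_1>0$, the term $C_{F,\phi}/N$ is $O(\beta_N)$.

## B Covariance of a Median Tree

We use the following standard facts [13]. The polynomial $S$ is odd and has nonnegative coefficients, with $S(1)=1$, $S'(0)=\lambda$ and $S'(1)=I$. Throughout this appendix, $r\in[0,1]$ and $a=\frac2\pi\arcsin r$.

**Lemma B.1.** *We have $\Psi(a)\le a/(1-a^2)$, and $\Psi(a)\le a(1-a^2)^{-4/5}$ when $b=3$. Also $\Psi(a)\asymp_b a(1-a)^{-\gamma}$. Consequently $\gamma\le1$, and*
$$K_b(r)\le\frac\pi2\frac r{\sqrt{1-r^2}},\qquad K_b(r)\asymp_b r(1-r)^{-\gamma/2}.\tag{6}$$

*Proof.* The sequence defining $\Psi$ increases because $S(a)\ge\lambda a$. Put $x=a^2$. Nonnegativity of the coefficients gives $S(a)\le a(\lambda+(1-\lambda)x)$ and $S(a)^2\le\lambda^2x+(1-\lambda^2)x^2$. Thus $g(a)=a(1-a^2)^{-\theta}$, with $0<\theta\le1$, satisfies
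$$g(S(a))\le\lambda g(a)\,\frac{1+x(1-\lambda)/\lambda}{(1+(1-\lambda^2)x)^\theta}.$$
By concavity, the fraction is at most $1$ on $[0,1]$ whenever $1/\lambda\le(2-\lambda^2)^\theta$. This holds in two cases.

- For $\theta=1$, it is equivalent to $\lambda\ge(\sqrt5-1)/2$, which follows from $\lambda>2/\pi$.
- For $b=3$ and $\theta=4/5$, it reads $(4/3)^5\le(23/16)^4$.

In both cases $S^{\circ d}(a)\le g(S^{\circ d}(a))\le\lambda^dg(a)$.

For the order of growth, note first that $\Psi(a)\asymp a$ on $[0,1/2]$. For $1/2<a<1$, let $j$ be the first index with $S^{\circ j}(a)\le1/2$. On $[1/2,1)$, the ratio $(1-S(a))/(1-a)$ is bounded below by a constant greater than $1$, by convexity. It also equals $I(1+O_b(1-a))$. These errors are summable along the orbit, so $I^j\asymp_b(1-a)^{-1}$. Since $S^{\circ j}(a)\in[\lambda/2,1/2]$,
$$\Psi(a)=\lambda^{-j}\Psi(S^{\circ j}(a))\asymp_b(1-a)^{-\gamma}.$$

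Finally, (6) follows from $2r/\pi\le a\le r$, from $1-a\asymp\sqrt{1-r}$, and from $\sqrt{1-r^2}=\cos(\pi a/2)\le1-a^2$. ∎

In the next three lemmas, $(Z_j,Z_j')$ are independent pairs of standard normals with correlation $r$.

**Lemma B.2.** *For all $l,y,y'$, the correlation of $\mathbb I[T_l(Z)\le y]$ and $\mathbb I[T_l(Z')\le y']$ is at most $S^{\circ l}(a)$ in absolute value.*

*Proof.* By the Hermite expansion, $(f,g)\mapsto\operatorname{Cov}(f(Z),g(Z'))$ is positive semidefinite. By Cauchy–Schwarz, it suffices to treat $y=y'$, where the correlation is nonnegative. We use the following fact twice: if the density ratio of two distributions is nondecreasing, the first CDF lies below the second.

For $l=0$, the correlation is a CDF in the variable $r\in[0,1]$. Its density is proportional to the bivariate normal density at $(y,y)$, hence to $e^{-y^2/(1+r)}/\sqrt{1-r^2}$. The exponential increases in $r$. The correlation is therefore at most its value for $y=0$, which is $a$.

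For the induction step, define $S_p(\varrho)$ like $S(\varrho)$, but with Bernoulli$(p)$ bits. It suffices to prove $S_p\le S$ on $[0,1]$. The derivative of $S_p$ is proportional to the probability that $2m$ pairs have exactly $m$ ones in each coordinate, and hence to
$$\sum_{i=0}^m\binom mi^2(p_{11}p_{00})^i(p_{10}p_{01})^{m-i}.$$
Here $p_{10}=p_{01}=v(p)(1-\varrho)$ and $p_{11}p_{00}=p_{10}p_{01}+v(p)\varrho$. Therefore
$$S_p'(\varrho)\propto(1-\varrho)^{2m}\,\Pi\big(x/v(p)\big),\qquad x=\frac{\varrho}{(1-\varrho)^2},\qquad\Pi(z)=\sum_i\binom mi^2(1+z)^i.$$
The polynomial $\Pi$ has nonnegative coefficients, so $\ln\Pi(e^s)$ is convex in $s$. Since $1/v(p)\ge4$, the ratio $\Pi(x/v(p))/\Pi(4x)$ is nondecreasing. Hence $S_p\le S_{1/2}=S$. ∎

The next lemma is a moment version of Bahadur's representation [15].

**Lemma B.3.** *If $d=1$ and $2\le q\le k$, then*
$$\Big\|T(Z)-\sqrt{\pi/2}\,k^{-1}\sum_j\operatorname{sgn}Z_j\Big\|_q\le C(q/k)^{3/4}.$$

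*Proof.* For $y>0$, Chernoff's bound gives $\mathbb P(T>y)\le(4v(\Phi(y)))^{k/2}\le e^{-ky^2/4}$. Thus $\|T\|_{2q}\le C\sqrt{q/k}$.

Given $T=y>0$, the sum of signs is $1+2\,\mathrm{Bin}(m,\theta)$, where
$$\theta=1-\frac1{2\Phi(y)}=\sqrt{2/\pi}\,y+O(y^2),\qquad\theta\le Cy.$$
Bernstein's inequality bounds the conditional $L^q$ norm of the error by $C(y^2+\sqrt{qy/k}+q/k)$. Integrate over $y$ and use symmetry. ∎

**Lemma B.4.** *Let $\mathcal C(r)=k\,\mathbb E[T(Z)T(Z')]$.*

(a) *We have $0\le\mathcal C\le8K_b$. If $d=1$, then also $\mathcal C(r)\le2\pi^2r$.*

(b) *If $d=1$ and $k\to\infty$, then $\mathcal C\to\arcsin$ pointwise on $[0,1]$.*

(c) *If $b$ is fixed and $d\to\infty$, then $\mathcal C\to K_b$ pointwise on $[0,1]$.*

*Proof.* (a) Nonnegativity follows from the Hermite expansion. Let $C_l(y,y')$ be the covariance of the indicators in Lemma B.2. Hoeffding's covariance identity and Lemmas B.2 and A.1(b) give
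$$\mathcal C(r)=k\iint C_d\,dy\,dy'\le kS^{\circ d}(a)\Big(\int\sqrt{v(p_d(y))}\,dy\Big)^2\le4\pi\lambda^{-d}S^{\circ d}(a).$$
This is at most $4\pi\Psi(a)=8K_b(r)$. For $d=1$, use $S(a)\le a\le r$ and $\lambda>2/\pi$.

(b) Apply Lemma B.3 with $q=2$, together with $\mathbb E[\operatorname{sgn}Z_1\operatorname{sgn}Z_1']=a$.

(c) The density $f_d$ of $I^dT(Z)$ is at most $1/\sqrt{2\pi}$. Hence $\mathcal C(1)\ge c\lambda^{-d}\to\infty=K_b(1)$.

Now let $r<1$. Expand majority in the orthogonal product basis for biased bits, and separate the linear terms. Cauchy–Schwarz and Lemma B.2 give
$$C_{l+1}=\frac{h'(p_l(y))\,h'(p_l(y'))}b\,C_l+e_l,\qquad|e_l|\le S^{\circ l}(a)^2\le\lambda^{2l}\Psi(a)^2.$$
Each multiplier is at most $\lambda$. Iterating from a height $M$ yields
$$\lambda^{-d}C_d=\lambda^{-M}C_M\prod_{l=M}^{d-1}\frac{h'(p_l(y))\,h'(p_l(y'))}{I^2}+O(\lambda^M\Psi(a)^2).$$

Put $y=zI^{-d}$ and $y'=z'I^{-d}$, with $z,z'$ bounded. For fixed $M$ and $d\to\infty$, we have $C_M\to S^{\circ M}(a)/4$. By the chain rule,
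$$\prod_{l=M}^{d-1}\frac{h'(p_l(y))}I=\sqrt{2\pi}f_d(z)+o(1).$$
Letting $M\to\infty$ afterwards shows that
$$\lambda^{-d}C_d(zI^{-d},z'I^{-d})-K_b(r)f_d(z)f_d(z')\to0$$
uniformly on compact sets. By Lemmas A.1(b) and B.2, the integrals of both terms outside a large square are small, uniformly in $d$. Their full integrals are $\mathcal C(r)$ and $K_b(r)$. ∎

Write $K$ for the limiting kernel in (b) or (c), and put $V=\mathcal E(K)$. Then
$$k\,\mathbb EL(w_N)^2=\mathcal E(\mathcal C;w_N)\to V.\tag{7}$$
This follows from dominated convergence if $V<\infty$, and from Fatou's lemma otherwise.

## C Gaussian Fluctuations

**Proposition C.1.** *Consider either of two settings:*

- *$d=1$ and $w$ is finite;*
- *$b$ is fixed and $w$ has a density in $L^2(\mathbb R)$.*

*As $k,N\to\infty$, we have $\sqrt kL(w_N)\Rightarrow\mathcal N(0,V)$. Suppose also that $\ell\to\infty$, with $\ell=o(k)$ in the first setting and $\ell\le k^{c_b}$ in the second. Then, for every $x>0$,*
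$$\ell^{-1}\ln\mathbb P\big(|\sqrt kL(w_N)|>x\sqrt{2V\ell}\big)\to-x^2.$$

We call $R$ *negligible* if $\|R\|_\ell=o(\sqrt\ell)$. Markov's inequality then gives $\ell^{-1}\ln\mathbb P(|R|>\epsilon\sqrt\ell)\to-\infty$ for every $\epsilon>0$. Adding a negligible term therefore preserves the last limit.

### C.1 One Median

By Lemma B.3 and Minkowski's inequality, $\sqrt kL(w_N)$ differs from
$$k^{-1/2}\sum_j\sqrt{\pi/2}\int\operatorname{sgn}Z_j(t)\,w_N(dt)$$
by at most $Cw(\mathbb R)\sqrt q\,(q/k)^{1/4}$ in $L^q$. This error vanishes in $L^2$ and is negligible. The summands are i.i.d., centered and uniformly bounded, and their variance tends to $V$. The central limit theorem and Cramér's moderate deviation theorem finish this case.

### C.2 Deep Trees

We write $L$ as a stochastic integral and show that its quadratic variation concentrates. In this subsection, constants $c,C>0$ depend only on $b$.

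Let $Z,Z'$ be independent standard normal vectors. For $t>0$, put
$$Z^t=e^{-t}Z+\sqrt{1-e^{-2t}}\,Z',\qquad\bar t=t\wedge1,\qquad l_0=\Big\lceil\frac{\ln(1/\bar t)}{2\ln I}\Big\rceil.$$

**Lemma C.2.** *Let $\xi_l=\mathbb P(T_l(Z^t)\le y\mid Z)-p_l(y)$. For all $y$, $l$ and $q\ge2$,*
$$\|\xi_l\|_q\le C\sqrt q\,e^{-c(l-l_0)}.$$

*Proof.* We have $|\xi_l|\le1$ and $\mathbb E\xi_l=0$. Lemmas B.1 and B.2 with $r=e^{-2t}$ give
$$\mathbb E\xi_l^2\le C\lambda^l\,\bar t^{-\gamma/2}\le C\lambda^{l-l_0}.\tag{8}$$

For an even integer $H$, call height $l$ *$H$-good* if $\|\xi_l\|_q\le\epsilon\sqrt{q/H}$ for all even $q\le H$. The constant $\epsilon$ is chosen below.

Suppose that $l$ is $H$-good. The variable $\xi_{l+j}$ is a multilinear polynomial in $b^j$ independent copies of $\xi_l$. It has no constant term. Its linear coefficients are equal and lie in $[0,(I/b)^j]$, and its other coefficients are bounded in terms of $b$ and $j$.

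Bound the linear part by symmetrization and comparison with even Gaussian moments. Bound the remaining part by independence. For even $q\le H$, this gives
$$\|\xi_{l+j}\|_q\le(4\lambda^{j/2}+C_j\epsilon)\,\epsilon\sqrt{q/H}.$$
Choose $j$, and then $\epsilon<1$, so that the factor in parentheses is at most $1/4$.

Next choose $\eta\in(0,1/2]$ with $(\epsilon/4)^{1/(1+2\eta)}\le\epsilon/2$. For $H<q\le(1+2\eta)H$, boundedness gives
$$\|\xi_{l+j}\|_q\le\|\xi_{l+j}\|_H^{H/q}\le\epsilon/2.$$
So $l+j$ is $H'$-good for every even $H'\in[(1+\eta)H,(1+2\eta)H]$. Such an $H'$ exists once $H\ge2/\eta$.

Fix an even $H_0\ge2/\eta$. By (8) and boundedness, every height $l\ge l_0+C$ is $H_0$-good. By iteration, such a height is $H$-good for some $H\ge ce^{c(l-l_0)}$. This proves the claim for $q\le H$. For $q>H$, and for $l<l_0+C$, use $|\xi_l|\le1$. ∎

Let $\pi_j^t(Z)=\mathbb P(T(Z^t)=Z_j^t\mid Z)$. Thus $\pi^t=\mathbb E[\nabla T(Z^t)\mid Z]$ is a probability vector. Put $G_{t,t'}=k\langle\pi^t,\pi^{t'}\rangle$.

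**Lemma C.3.** *For $q\ge\max(2,\ln k)$,*
$$\|G_{t,t'}-\mathbb EG_{t,t'}\|_q\le Cq^Ck^{-c}(\bar t\,\bar t')^{-7/8}.$$

*Proof.* A leaf with value $y$ reaches the root exactly when, at each height, $m$ of the $2m$ siblings of its ancestor lie below $y$. Let $\chi_l(y)$ be $b/I$ times the conditional probability of this event at height $l$, given $Z$. Then
$$k\pi_j^t=I^d\int f_j(y)\prod_{l=0}^{d-1}\chi_l(y)\,dy,\tag{9}$$
where $f_j\le C\bar t^{-1/2}$ is the conditional density of $Z_j^t$. The $\chi_l$ depend on disjoint sets of leaves, so they are independent. They lie in $[0,b/I]$ and have means $(4v(p_l(y)))^m\le1$.

Each $\chi_l$ is multilinear in the conditional CDFs of $2m$ siblings. Lemma C.2 therefore gives
$$\|\chi_l-\mathbb E\chi_l\|_q\le\varepsilon_l:=C\sqrt q\,e^{-c(l-l_0)}.$$
Hence $\|\chi_l\|_q\le A_l:=\min(b/I,1+\varepsilon_l)$. Use the first bound in this minimum up to height $l_0+C\ln q$, and the second above it. Since $b/I=I^{1+\gamma}\le I^2$,
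$$\prod_lA_l\le Cq^C/\bar t.\tag{10}$$
For the top factor, Lemma A.1(b) also gives
$$\|\chi_{d-1}(y)\|_q\le C(\mathbb E\chi_{d-1}(y))^{1/q}\le Ce^{-cI^d|y|/q}.\tag{11}$$

**First bound.** Equations (9)–(11) yield $\|k\pi_j^t\|_q\le Cq^C\bar t^{-3/2}$. As $k^{1/q}\le e$, the same bound holds for $\max_jk\pi_j^t$. For probability vectors, $\langle\pi,\pi'\rangle\le(\max\pi\cdot\max\pi')^{1/2}$. Thus
$$\|G_{t,t'}-\mathbb EG_{t,t'}\|_q\le Cq^C(\bar t\,\bar t')^{-3/4}.\tag{12}$$

**Second bound.** Let $M=\lfloor d/8\rfloor$. Define $\tilde\pi_j^t$ by replacing $\chi_l$ with its mean in (9) for every $l\ge M$. By telescoping, the product changes in $L^q$ by at most $(\prod A_l)\sum_{l\ge M}\varepsilon_l$. By (11), it also changes by at most $C(\prod A_l)e^{-cI^d|y|/q}$.

We have $\sum_{l\ge M}\varepsilon_l\le C\sqrt q\,\bar t^{-C}k^{-c}$. Taking the geometric mean of the two estimates and integrating gives
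$$\|k\pi_j^t-k\tilde\pi_j^t\|_q\le Cq^C\bar t^{-C}k^{-c}.$$
Let $\tilde G=k^{-1}\sum_j(k\tilde\pi_j^t)(k\tilde\pi_j^{t'})$. Hölder's inequality, with the preceding estimates at exponent $2q$, gives
$$\|G_{t,t'}-\tilde G\|_q\le Cq^C(\bar t\,\bar t')^{-C}k^{-c}.$$

The variable $\tilde\pi_j^t$ depends only on the subtree of height $M$ containing $j$. Also $k\tilde\pi_j^t\le Cb^M\bar t^{-1/2}$, because $I^d\int\mathbb E\chi_{d-1}\,dy\le C$. So $\tilde G$ is an average of at least $k^{7/8}$ independent terms, each bounded by $Ck^{1/4}(\bar t\,\bar t')^{-1/2}$. Hoeffding's inequality gives
$$\|\tilde G-\mathbb E\tilde G\|_q\le C\sqrt q\,k^{-3/16}(\bar t\,\bar t')^{-1/2}.$$
Consequently,
$$\|G_{t,t'}-\mathbb EG_{t,t'}\|_q\le Cq^C(\bar t\,\bar t')^{-C}k^{-c}.\tag{13}$$

A weighted geometric mean of (12) and (13), with a small weight on (13), proves the lemma. ∎

*Proof of Proposition C.1 for deep trees.* By (6), the function $K_b(e^{-|t|})$ is integrable, so $V<\infty$. Represent $Z(t)=\sqrt2\int_{-\infty}^te^{-(t-s)}dB(s)$, where $B$ is a $k$-dimensional Brownian motion. The map $T$ is Lipschitz and $\mathbb ET(Z(t))=0$. The Clark–Ocone formula and stochastic Fubini give
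$$L(w_N)=\sqrt2\int\Big(\int_0^\infty w_N(s+t)\,e^{-t}\,\pi^t(Z(s))\,dt\Big)\cdot dB(s).$$
The total quadratic variation of $\sqrt kL(w_N)$ is therefore
$$\Lambda=2\int\!\!\int_0^\infty\!\!\int_0^\infty w_N(s+t)\,w_N(s+t')\,e^{-t-t'}\,G_{t,t'}(Z(s))\,dt\,dt'\,ds.$$
By (7), $\mathbb E\Lambda\to V$. Minkowski's inequality, Cauchy–Schwarz in $s$, and Lemma C.3 give
$$\|\Lambda-\mathbb E\Lambda\|_q\le Cq^Ck^{-c}\|w\|_{L^2}^2.$$
Choose $c_b\le1/4$ so that the right side tends to zero for $q=k^{2c_b}$. For each $\epsilon>0$, eventually $\mathbb P(|\Lambda-V|>\epsilon)\le e^{-q}$.

By the Dambis–Dubins–Schwarz theorem, $\sqrt kL(w_N)=\mathsf B(\Lambda)$ for a standard Brownian motion $\mathsf B$. The reflection principle then gives
$$\mathbb P\big(|\sqrt kL(w_N)-\mathsf B(V)|>z\big)\le e^{-q}+4e^{-z^2/(2\epsilon)}.$$
Since $\ell=o(q)$ and $\epsilon$ is arbitrary, both conclusions follow from the corresponding facts for $\mathsf B(V)\sim\mathcal N(0,V)$. ∎

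## D Proofs of the Main Results

**Theorem 5.2.** For unimodal $F$, the measure $w$ has a density at most $\kappa w_0$, where
$$w_0(t)=2v(u)^{3/2}Q'(u),\qquad\sqrt{v(u)}=\frac1{2\cosh t}.$$
The function $Q'$ is nonincreasing and then nondecreasing. So, for each $t$, we have $w_0(t')\ge e^{-3|t-t'|}w_0(t)$ on one of the two half-lines starting at $t$. It follows that
$$\operatorname{Var}X=\iint e^{-|t-t'|}w_0(t)w_0(t')\,dt\,dt'\ge\tfrac14\|w_0\|_{L^2}^2.$$
In particular $w\in L^2$. For any kernel $K\ge0$, Cauchy–Schwarz gives
$$\mathcal E(K)\le2\|w\|_{L^2}^2\int_0^1K(r)\frac{dr}r\le8\kappa^2\operatorname{Var}X\int_0^1K(r)\frac{dr}r.\tag{14}$$
Lemma B.4(a) and (6) give $\mathcal C(r)\le4\pi r/\sqrt{1-r^2}$. Hence $k\,\mathbb EL(w_N)^2\le16\pi^2\kappa^2\operatorname{Var}X$. Apply Proposition A.2 with $q=2$. ∎

**The limits in Theorems 4.1 and 5.3.** Under (2), $\sqrt n\|R\|_2\to0$. The limits of the mean squared errors therefore follow from (7). Criterion (4) follows from (6) and $\sigma^2<\infty$. It holds for unimodal $F$ by (14).

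It remains to prove normality whenever $V<\infty$. The kernel $K$ is a power series with nonnegative coefficients. Thus $\mathcal E(K;\cdot)$ is a positive semidefinite quadratic form. On finite measures, it is the integral of the squared modulus of the Fourier transform against a nonnegative weight.

Truncating $w$ to a large compact interval changes it by arbitrarily little in this form, by dominated convergence. So does a subsequent narrow mollification, by dominated convergence on the Fourier side. We obtain a bounded, compactly supported density $w'\ge0$ with $\mathcal E(K;w-w')<\epsilon$. Expanding the square and using Lemma B.4 with dominated convergence gives
$$k\,\mathbb E(L(w_N)-L(w'))^2\to\mathcal E(K;w-w').$$
Proposition C.1 applies to $w'$. Letting $\epsilon\to0$ proves normality. ∎

**The bounds (3).** The upper bound follows from $\arcsin r\le\pi r/2$. Equality holds when $w$ is a point mass, as it is for the mean of a two-point distribution.

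For the lower bound, the Fourier transform of $e^{-j|t|}$ satisfies
$$\frac{2j}{j^2+\omega^2}\ge\frac1j\cdot\frac2{1+\omega^2}\qquad(j\ge1).$$
So $\mathcal E(r^j)\ge\sigma^2/j$, first for finite $w$ and then in general by monotone convergence. Summing over the Taylor series of $\arcsin$ gives
$$V_{\rm flat}\ge\sigma^2\int_0^1\frac{\arcsin r}r\,dr=\frac\pi2(\ln2)\,\sigma^2.$$

For a Pareto law of index $\alpha>2$,
$$w(t)=\frac2\alpha\,\phi(u)\,u^{3/2}(1-u)^{1/2-1/\alpha}.$$
Its supremum and total variation are bounded uniformly in $\alpha$, so $\|w-w(\cdot+s)\|_{L^2}^2\le C_\phi|s|$. If $\phi(1-)>0$, then $\|w\|_{L^2}\to\infty$ as $\alpha\downarrow2$. The normalized autocorrelation of $w$ is at most $1$, and it therefore tends to $1$ pointwise. Dominated convergence gives
$$\mathcal E(K)/\sigma^2\to\int_0^1K(r)\frac{dr}r\qquad(K=\arcsin\text{ or }K_b).\tag{15}$$
This proves sharpness. ∎

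**Corollary 5.4.** The function $\frac{\pi a}2\cot\frac{\pi a}2$ has the form $1-\sum_{j\ge1}z_ja^{2j}$, with $z_j>0$ and $\sum z_j=1$. Its quotient by $1-a^2$ is therefore a series in $a^2$ with nonnegative coefficients. This quotient equals $1$ at $a=0$ and $\pi^2/8<5/4$ at $a=1$, so it is at most $1+a^2/4$.

Substitute $r=\sin(\pi a/2)$ and use the bound for $b=3$ in Lemma B.1:
$$\frac2\pi\int_0^1K_3(r)\frac{dr}r\le\int_0^1(1-a^2)^{1/5}\Big(1+\frac{a^2}4\Big)da\le\int_0^1\Big(1-\frac{a^2}5-\frac{2a^4}{25}\Big)\Big(1+\frac{a^2}4\Big)da<0.99.$$
Now apply (15). ∎

**Theorem 6.1.** In the first setting $w$ is finite, and in the second $w\in L^2$. In both, $\ell\le k_*$ eventually. Proposition A.2 with $q=\ell$ shows that $\sqrt nR$ is negligible. Proposition C.1 completes the proof. ∎

**Remark 5.5.** The density of $T(Z)$ is at most $I^d$, so $\mathbb E|T(Z)|\ge cI^{-d}$. Integrate (5), with $q=2$, over a fixed interval on which $F$ is bounded away from $0$ and $1$. For large $N$, this gives
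$$\mathbb EW_1(\hat F,F)\ge c_FI^{-d}N^{-1/2}-C\beta_N\ln k.$$
Multiply by $\sqrt n$ and use (2). ∎
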